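# The Cost of Agreement in Decentralized Nonconvex Optimization under Bandwidth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** On networks with symmetric links, min-cuts describe the optimal time of homogeneous nonconvex stochastic optimization for zero-respecting methods. We show that the directed form of this formula is unattainable in general. We construct acyclic networks with $n$ vertices, and problems with $d=\Theta(n)$ and $L\Delta/\varepsilon=\Theta(\log^2 n)$, on which *every* randomized algorithm with arbitrary messages is slower than the formula by a factor $n^{1/3}/\mathrm{polylog}\,n$. On the same networks, the formula is attained up to a logarithm if workers may reuse each other's samples. The gap comes from a cost of agreement. If $L\Delta/\varepsilon$ and $\sigma^2/\varepsilon$ exceed a constant times $\log d$, two groups of workers can reach nearby stationary points in the worst case only if $(1+\text{bits exchanged})\times(1+\text{mini-batches per group})=\tilde\Omega(d)$. A new method, Echo SGD, attains this trade-off up to factors polynomial in $L\Delta/\varepsilon$ and $\log d$.

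## 1 Introduction

A network of workers has to solve $\min_{x\in\mathbb R^d}f(x)$ using stochastic gradients of one common function.

**Assumption 1.1.** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

**Assumption 1.2 (Private samples).** A query at $x$ returns $\nabla f(x;\xi)$ for a fresh independent $\xi$. The answer has mean $\nabla f(x)$ and variance at most $\sigma^2$.

A point is $\varepsilon$-stationary if $\|\nabla f(x)\|^2\le\varepsilon$. We write
$$Q:=L\Delta/\varepsilon,\qquad B:=\lceil\sigma^2/\varepsilon\rceil .$$
Up to constants, these are the number of steps and the batch size of mini-batch SGD. Throughout, $\sigma^2\ge\varepsilon$, $1\le Q\le d$, $d\ge2$, and $\log=\log_2$.

For comparison, we also consider *shared samples*. In that model there is one i.i.d. sequence $\xi_1,\xi_2,\dots$, and any worker may evaluate any $\nabla f(x;\xi_j)$.

**Computation times.** Vertex $i$ spends $h_i$ seconds on a query. Switches have $h_i=\infty$. Other local computation is free.

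**Communication times.** The network is a directed graph $G=(V,E,b)$ with $n$ vertices. Link $(i,j)$ delivers one bit every $1/b_{ij}$ seconds. If $b_{ij}=\infty$, it delivers any message at once. This is the model of Tyurin (2026), counted in bits and without the requirement $b_{ij}=b_{ji}$.

**Algorithms.** Vertices know $G$ and all parameters, share a random seed, and follow arbitrary measurable rules. At time $t$, each vertex outputs a point. The problem is *solved* if, with probability at least $2/3$, at least one output is $\varepsilon$-stationary.

### 1.1 Known methods

**Hero SGD** uses the fastest worker alone and takes $O(QB\min_ih_i)$ seconds.

**Grace SGD** (Tyurin, 2026) applies to symmetric networks. Let $\tau^*$ be the least $s$ for which some vertex set $S$ has all pairwise min-cuts at least $d/s$ and satisfies $\sum_{i\in S}\lfloor s/h_i\rfloor\ge B$. If a coordinate counts as one unit of bandwidth, Grace SGD takes $O(Q\tau^*)$ seconds. In high dimension, this is optimal up to logarithms among zero-respecting methods with data-independent sparsifiers.

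**The cut formula.** Directed graphs have no Gomory–Hu tree, and the active workers may change from step to step. The reasoning behind $Q\tau^*$ still applies: each side of a cut must either compute a batch or receive a model.

**Definition 1.3.** The *cut time* $T_{\rm cut}$ is the infimum of $s_1+\dots+s_{\lceil Q\rceil}$ over durations $s_k>0$ and nonempty sets $S_0=V,S_1,\dots,S_{\lceil Q\rceil}$ such that
$$\frac{s_k\,b_{\rm in}(U)}{d}+\frac1B\sum_{i\in U\cap S_{k-1}}\Big\lfloor\frac{s_k}{h_i}\Big\rfloor\ge1\qquad\text{whenever }U\cap S_k\ne\emptyset. \tag{1}$$
Here $b_{\rm in}(U)$ is the total bandwidth entering $U\subseteq V$.

**Proposition 1.4.** On a symmetric network with $Q\ge\log(2n)$, we have $\Omega(Q\tau^*/\log(2n))\le T_{\rm cut}\le2Q\tau^*$.

> **Main problem:** Can $T_{\rm cut}$ be attained, up to logarithms, on every directed network?

There is reason to expect so. Network coding attains min-cut bounds for multicast in directed graphs (Ahlswede et al., 2000), and all our workers want the same gradient.

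### 1.2 Contributions

We answer the question negatively, using the following family of networks.

**The lane network.** Let $s=\lceil\sqrt Q\rceil$ and $P=300s$. There are switches $c_0,\dots,c_P$. The $i$-th *segment* consists of $m$ disjoint *lanes* from $c_{i-1}$ to $c_i$. A lane has $s$ layers of $B$ workers, each with computation time $h$, followed by an exit switch.

- Infinite links go from $c_{i-1}$ to the first layer, from every worker to every worker of the next layer, and from the last layer to the exit.
- One *thin* link, of bandwidth $d/(mh)$, goes from the exit to $c_i$.

Together, the thin links of a segment carry $d$ bits in $h$ seconds. The network has $n=\Theta(QBm)$ vertices.

♠ We first give upper bounds. Part (b) uses our method, Echo SGD (Section 2).

**Theorem 1.5 (Upper bounds).** On the lane network with $n\le d$:

(a) $T_{\rm cut}\le2hQ$, and with shared samples the problem can be solved in $O(hQ\log d)$ seconds.

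(b) With private samples, it can be solved in $O(hQ\log d\cdot\min\{B,\sqrt m\})$ seconds.

♣ Our main result shows that no algorithm avoids the factor $\min\{B,\sqrt m\}$, up to powers of $Q$.

**Theorem 1.6 (Lower bound).** There is a universal constant $c_1$ with the following property. Suppose that $Q\ge c_1\log^2d$, $\min\{B,\sqrt m\}\ge Q^6$ and $n\le d$. For every algorithm on the lane network and every
$$t\le h\min\{B,\sqrt m\}/Q^6,$$
there are a function and an oracle satisfying Assumptions 1.1 and 1.2 such that, with probability at least $0.9$, no output at time $t$ is $\varepsilon$-stationary.

Take $Q=c_1\log^2d$ and $m=B^2$, with $B$ as large as $n\le d$ allows. This gives the following gap.

**Corollary 1.7.** For arbitrarily large $n$, there are directed networks and parameters with $d=\Theta(n)$ and $Q=\Theta(\log^2n)$ whose optimal time is $\Omega(T_{\rm cut}\cdot n^{1/3}/\log^{15}n)$.

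♦ The obstruction is that independent noise prevents lanes from following the same trajectory. Theorem 3.1 quantifies this across any cut of any network. It also shows that reproducing a nonconvex run, even approximately, can cost a factor $\tilde\Omega(d)$ in samples (Section 4).

**Scope.** Our bounds match up to factors polynomial in $Q$ and $\log d$, so they are sharp up to logarithms when $Q$ is polylogarithmic. The lane network depends on $Q$ and $B$. We do not give a formula for all directed networks.

## 2 Echo SGD: Trading Computation for Agreement

Cuts suggest a simple strategy on the lane network. Every lane makes $s$ steps and sends a $1/m$ fraction of its model. The pieces fit together only if the lanes hold the same model, which shared samples guarantee. With private samples, one lane could send its whole model instead, but this is $m$ times slower.

Echo SGD lets *followers* repeat the steps of a *leader* exactly, from short hints and larger batches. Fix $R\ge1$, and set $\varrho=\sqrt\varepsilon/(8L)$ and $\Lambda=\Theta(\log d)$.

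**Algorithm 1 (Echo SGD, one iteration from a common point $x$).**

1. Each party uses $O(RB\Lambda)$ samples to compute its own median-of-means estimate $g$ of $\nabla f(x)$.
2. If the leader has $\|g\|\le\sqrt\varepsilon/2$, it stops and outputs $x$. Otherwise each party forms its own proposal $a=x-\varrho g/\|g\|$.
3. The shared seed generates a fresh Poisson point process in $\mathbb R^d$, with $\Lambda$ points on average in a ball of radius $\varrho/4$. Each point has an independent uniform label of $\Theta(d/R+\Lambda)$ bits.
4. The leader moves to a uniformly chosen Poisson point within $\varrho/4$ of its proposal, and sends the label.
5. Each follower moves to the point with this label within $\frac\varrho4\sqrt{1+32/R+2\Lambda/d}$ of its own proposal.

Thus $R$ times more samples buy $R$ times fewer bits. On the lane network, a leader lane sends hints to the next segment. All lanes of that segment repeat its steps and then send pieces of their common model. The time per step is $\tilde O(h(R+m/R))$, which is smallest at $R=\sqrt m$.

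Step 5 is an exhaustive search. It is free in our model, and we make no claim about its practical cost.

## 3 Lower Bound for Agreement on Any Network

For $U\subset V$, let $b(U)$ be the total bandwidth between $U$ and its complement, in both directions. Let $N_U(t)=\sum_{i\in U}\lfloor t/h_i\rfloor$.

**Theorem 3.1 (Cost of agreement).** There are universal constants $c_2,c_3>0$ with the following property. Let $\min\{Q,\sigma^2/\varepsilon\}\ge c_2\log d$. Fix any network, a set $U$, and vertices $i\in U$ and $i'\notin U$. Suppose that
$$\big(1+b(U)\,t\big)\Big(1+\frac{N_U(t)}{B}\Big)\le\frac{c_3\,d}{\log^9d}. \tag{2}$$
Then for every algorithm there is an instance satisfying Assumptions 1.1 and 1.2 on which the following event has probability at most $0.1$: the outputs of $i$ and $i'$ at time $t$ are both $\varepsilon$-stationary and lie within $\sqrt\varepsilon/L$ of each other.

The theorem requires only approximate agreement. For mean estimation, that needs no communication and a dimension-free number of samples. The proofs of Theorems 1.6 and 3.1 are in Appendix C.

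## 4 Examples

Both examples assume $\min\{Q,\sigma^2/\varepsilon\}\ge c_2\log d$ and large $d$.

**Example: two clusters.** Two clusters of $n/2$ workers, each with computation time $h$, have infinite internal links. One symmetric link of bandwidth $b$ joins them. Let $t_1=hB/n$, and suppose that $h+1/b\le t_1\le d/b$.

One cluster finds a stationary point in $O(Qt_1)$ seconds, whatever $b$ is. Now require that both clusters end with nearby stationary points. If $t=\kappa\sqrt{t_1d/b}$ with $\kappa\le1$, the left side of (2) is at most $1+5\kappa d$. In the other direction, run Echo SGD with $R=\sqrt{d/(bt_1)}$. The optimal time therefore lies between
$$\Omega\big(\sqrt{t_1d/b}\,/\log^9d\big)\qquad\text{and}\qquad O\big(Q\log d\cdot\sqrt{t_1d/b}\big).$$
It is governed by the geometric mean of the batch time and the model transfer time.

**Example: repeating a run.** Run any single-machine algorithm twice, with the same seed and independent samples. This is the case $b(U)=0$. For the two runs to return nearby stationary points with probability $2/3$, each needs $\Omega(Bd/\log^9d)$ samples in the worst case. A single run needs only $O(BQ)$.

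## 5 Related Work

**Time complexities.** The closest work is Tyurin (2026), whose model we extend. Tyurin (2025) proves a lower bound for the star with random sparsifiers, and Begunov and Tyurin (2026) improve the rate under an additional structural parameter. Tyurin and Richtárik (2024) treat networks in which whole vectors travel with given delays. None of these works exhibits a cost of agreement. Our chain structure and erasure oracle descend from Carmon et al. (2020) and Arjevani et al. (2023). The proof of Proposition 1.4 adapts the tree peeling of Tyurin (2026).

**Reproducibility.** Ahn et al. (2022) give dimension-free bounds on the distance between two runs for convex problems. Impagliazzo et al. (2022) and Hopkins et al. (2024) study identical outputs, where the dimension already matters for mean estimation. Our function makes approximate agreement on a stationary point as hard as exact agreement on a long random label.

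**Common randomness and side information.** Bounding agreement probabilities by hypercontractivity is an idea of Bogdanov and Mossel (2011). Guruswami and Radhakrishnan (2016) add communication to that problem. Steps 3–5 of Echo SGD form a Wyner–Ziv (1976) code. Davies et al. (2021) and Mayekar et al. (2021) use such codes for distributed mean estimation.

**Geometry.** Our function combines a multiscale embedding in the style of Assouad (1983) with the double envelope of Lasry and Lions (1986).

---

Below, $c$ and $C$ denote positive universal constants that may change from line to line.

## A Proof of Proposition 1.4

For the upper bound, use the set $S$ that defines $\tau^*$ at every step, with $s_k=\tau^*$. A set $U$ that meets $S$ either contains it or separates it, so (1) holds.

For the lower bound, call a step *short* if $s_k\le\tau^*/5$. In a Gomory–Hu tree, contract all edges of weight at least $5d/(4\tau^*)$, and call the resulting nodes clusters. By the definition of $\tau^*$, a cluster computes fewer than $B/4$ gradients in a short step.

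Let $M_0$ be the set of all clusters. Obtain $M_{i+1}$ by deleting the members of $M_i$ that have degree at most two in the subtree spanned by $M_i$. All leaves of this subtree belong to $M_i$, and they outnumber its nodes of degree three or more. Hence $|M_{i+1}|\le|M_i|/2$.

Cutting at most two tree edges isolates a deleted cluster from the rest of $M_i$. This gives a set $U$ with $b_{\rm in}(U)\le5d/(2\tau^*)$. If step $k$ is short and $S_{k-1}\subseteq\bigcup M_i$, the left side of (1) is less than $1/2+1/4$. So $S_k$ avoids that cluster.

By induction, after $i$ consecutive short steps the current set lies in $\bigcup M_i$. Thus any $\lfloor\log n\rfloor+1$ consecutive steps include one that is not short. ∎

## B Upper Bounds

**Lemma B.1.** With at most $d$ followers, an iteration of Algorithm 1 has the following properties, except with probability $O(de^{-\Lambda})$. If the leader stops, then $x$ is $\varepsilon$-stationary. Otherwise all parties move to the same point $x^+$, and $f(x^+)\le f(x)-\varepsilon/(70L)$.

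*Proof.* The geometric median of $O(\Lambda)$ batch means satisfies $\|g-\nabla f(x)\|\le\sqrt\varepsilon/(8\sqrt R)$, except with probability $e^{-\Lambda}$ (Minsker, 2015). This proves the claim about stopping.

Otherwise, let $a$ and $g$ belong to the leader. For any $x^+$ within $\varrho/4$ of $a$, smoothness gives
$$f(x^+)-f(x)\le-\tfrac34\varrho\|g\|+\tfrac54\varrho\tfrac{\sqrt\varepsilon}8+\tfrac L2\big(\tfrac54\varrho\big)^2\le-\tfrac{31}{256}\varrho\sqrt\varepsilon\le-\frac{\varepsilon}{70L}.$$

A follower's proposal satisfies $\|a-a'\|\le2\varrho\|g-g'\|/\|g\|\le\varrho/\sqrt R$. The leader's ball is empty with probability $e^{-\Lambda}$. If it is not, $x^+-a$ is uniform in that ball and independent of $a-a'$. Its component along $a-a'$ exceeds $\frac\varrho4\sqrt{2\Lambda/d}$ with probability at most $e^{-\Lambda}$. Outside this event, $x^+$ lies in the follower's ball.

The follower's ball contains at most $\Lambda e^{16d/R+\Lambda}$ points on average. Labels of $C(d/R+\Lambda)$ bits therefore make the probability of a false match at most $e^{-\Lambda}$. ∎

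### Proof of Theorem 1.5

**(Cut time).** Number the layers consecutively through all segments. Let $S_k$ be layer $k+1$ of all lanes, and take $s_k=h$. Suppose that $U$ meets $S_k$ and no infinite link enters $U$. Then either $U$ contains all of layer $k$ of some lane, or all $m$ thin links of a segment enter $U$. In both cases (1) holds.

**(Passing a model between segments).** All iterates have norm $O(Q\varrho)$. They also satisfy $f(x)\le f(0)$, so $\|\nabla f(x)\|\le\sqrt{2L\Delta}$. Rounding an iterate to a fixed grid, with error $\sqrt\varepsilon/(1000L\sqrt Q)$, increases $f$ by at most $\varepsilon/(140L)$. The rounded point takes $O(d\log d)$ bits. If all lanes know it, they send it in pieces in $O(h\log d)$ seconds.

A group of $s$ iterations followed by rounding decreases $f$ by at least $s\varepsilon/(140L)$. Hence the method stops within $150s$ groups.

**(Shared samples).** Every lane performs one iteration per layer, with $R=1$ and $x^+=a$. All lanes use the same samples and so hold the same iterates. Each segment executes one group. The total time is $O(hQ\log d)$.

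**(Private samples).** Use two segments per group. In the first, one lane acts as the leader for $s$ iterations and sends its labels. All lanes of this segment also forward pieces of the starting point. In the second, all lanes act as followers and then forward pieces of the rounded final point.

A group takes $O(sh\log d\cdot(R+m/R))$ seconds. Take $R=\sqrt m$, and apply Lemma B.1 with a union bound. If $B<\sqrt m$, use Hero SGD instead. ∎

## C Lower Bounds

### C.1 Proof sketch

**("Worst-case" function).** Independent random fields $X_1,\dots,X_T$ live on a torus, and $X_k$ varies at scale $2^{-k}$. A stationary point must resolve a location $u$ at all $T$ scales, but any location will do. The main difficulty is to exclude stationary points that average several locations, because workers could agree on such an average.

**(No canonical location).** Samples shift the levels slightly against each other. So coarse levels cannot be used to name a fine location. Samples also perturb the fields, and hypercontractivity then shows that the chosen location is unpredictable even to someone who knows $f$.

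**(Lanes).** A thin link cannot describe where its lane went. No other vertex visits the same region, so we may give the lane an independent copy of the deep levels. Each segment then passes on only $O(\log d)$ levels.

### C.2 Full proof

Let $d$ be large and $\log d\le T\le d^{1/12}$. Choose small universal constants $\delta$, $c_\tau$ and $c_D$, in this order. Set
$$\tau=c_\tau/T,\qquad D=\lfloor c_Dd/T^6\rfloor,\qquad d_1=\lfloor d/(2T)\rfloor,\qquad K=\lceil10\log d\rceil .$$
Then $D\ge c\sqrt d$. Write $x=(v,z_1,\dots,z_T)$ with $v\in\mathbb R^D$ and $z_k\in\mathbb R^{d_1}$. The remaining coordinates are unused.

#### Step 1: Random fields

Let $\mathbb T=\mathbb R^D/(\Pi\mathbb Z)^D$, where $\Pi\in[8d,16d)$ is a power of two. We identify functions on $\mathbb T$ with periodic functions on $\mathbb R^D$.

Let $\varphi(y)$ be $e^{-2y^2}$, cut off smoothly to $[-d,d]$ and normalized in $L^2$. Define unit vectors $\phi_k(u)\in L^2(\mathbb T)$ by
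$$\phi_k(u)(y)=\prod_{i=1}^D2^{k/2}\varphi\big(2^k(y_i-u_i)\big).$$
The support of $\phi_k(u)$ is a cube of half-width $d2^{-k}$, which we call its *window*. Up to an error $1/d$,
$$\langle\phi_k(u),\phi_k(u')\rangle=\kappa_k(u,u'):=\exp\big(-4^k\,\mathrm{dist}_{\mathbb T}(u,u')^2\big).$$
Take independent $\mathbb R^{d_1}$-valued white noises $\mathcal B_1,\dots,\mathcal B_T$ on $\mathbb T$, and put
$$X_k(u)=d_1^{-1/2}\int\phi_k(u)\,d\mathcal B_k .$$
Call $X$ *good* if $|\langle X_k(u),X_k(u')\rangle-\kappa_k(u,u')|\le\tau^2$ for all $k,u,u'$.

**Lemma C.1.** (i) $X$ is good with probability at least $1-e^{-D}$, and $\mathbb E\sup_u\|X_k(u)\|\le2$.

(ii) For fixed $z$ with $\|z\|\le4$, we have $\mathbb P(\sup_u\langle z,X_k(u)\rangle>1/20)\le e^{-cd_1}$.

*Proof.* The map $\phi_k$ is $2^{k+1}$-Lipschitz. By Dudley's bound, its image has Gaussian complexity $O(\sqrt{DT})$. The same holds for sums and differences of two image points.

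We use the matrix deviation inequality (Liaw et al., 2017). On a set of radius $2$ and Gaussian complexity $\omega$, a normalized Gaussian map into $\mathbb R^{d_1}$ changes all norms by at most $C(\omega+\zeta)/\sqrt{d_1}$, except with probability $2e^{-\zeta^2}$. Take $\zeta=\sqrt{DT}$. For small $c_D$ we have $d_1\ge CDT/\tau^4$, so polarization gives the first part of (i). Integrating the tail gives the second.

Claim (ii) follows from the same complexity bound and Gaussian concentration of the supremum. ∎

#### Step 2: The "worst-case" function

A *state* is a pair $p=(u,\lambda)\in\mathbb R^D\times[0,T]$, consisting of a location and a depth. Let $a_k(\lambda)=\min\{1,(\lambda-k+1)_+\}$. For continuous periodic fields $W_k$ with $\|W_k(u)\|\le2$, define
$$\Phi(p)=\big(u,\,a_1(\lambda)W_1(u),\dots,a_T(\lambda)W_T(u)\big),\qquad \psi(p)=\|u\|^2+\sum_k\big(a_k(\lambda)^2-0.01\,a_k(\lambda)\big).$$

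Let $\pi_0$ be a smooth radial $1$-Lipschitz map with bounded second derivative. It is the identity on the ball of radius $3$ and takes values in the ball of radius $4$. Put $\pi x=(v,\pi_0z_1,\dots,\pi_0z_T)$, and define
$$F_W(x)=\min_\mu\Big\{\tfrac12\|x\|^2-\langle\pi x,\bar\Phi\rangle+\tfrac14\|\bar\Phi\|^2+\tfrac14\mathbb E_\mu\psi\Big\},\qquad\bar\Phi=\mathbb E_\mu\Phi. \tag{3}$$
The minimum is over finitely supported probability measures on states. We write $\bar u=\mathbb E_\mu u$.

**Lemma C.2.** The function $F_W$ has the following properties.

1. It is $L_0$-smooth for a universal $L_0\ge1$. Moreover, $F_W\ge-9T$ and $F_W(v,0)\le0$.
2. For every $x$ there is an optimal $\mu$ with $\nabla F_W(x)=x-\pi'(x)^\top\bar\Phi$. Put $y=(y_0,\dots,y_T)=2\pi x-\bar\Phi$. Every atom of $\mu$ minimizes
$$J(u,\lambda)=\|u-y_0\|^2+\sum_k\big(a_k(\lambda)^2-2a_k(\lambda)r_k(u)\big),\qquad r_k(u)=\langle y_k,W_k(u)\rangle+0.005 .$$
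3. Every atom satisfies $\|u-y_0\|^2\le41T$, and $\|\nabla F_W(x)-(0,z)\|^2\le15T$.
4. $F_{W(\cdot-\theta)}(v,z)=F_W(v-\theta,z)$, and $|F_W-F_{W'}|\le5\sum_k\sup\|W_k-W_k'\|$.

*Proof.* The function $\Gamma(y')=\max_p\{\langle y',\Phi(p)\rangle-\psi(p)/4\}$ is finite and convex. Its Moreau envelope $E(x)=\min_{y'}\{\Gamma(y')+\|x-y'\|^2\}$ has a $2$-Lipschitz gradient.

At the minimizer $y'$, the vector $\nabla E(x)=2(x-y')$ belongs to $\partial\Gamma(y')$. It therefore equals $\mathbb E_\mu\Phi$ for a measure on finitely many maximizers. Together with weak duality, this gives $F_W(x)=\frac12\|x\|^2-E(\pi x)$ and claim 2.

The blocks of $\bar\Phi$ satisfy $\|\bar\Phi_k\|\le2$ for $k\ge1$. Since $\pi$ acts blockwise, the smoothness constant is universal.

The terms of (3) that involve $v$ and the block $u$ sum to $\frac12\|v-\bar u\|^2+\frac14\mathbb E_\mu\|u-\bar u\|^2$. This gives the rest of claim 1, and claim 4.

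Finally, $J(u,\lambda)\le J(y_0,0)=0$ and $|r_k|\le20.005$, which gives the bound on atoms. The gradient bound follows from $y_0-\bar u=2(v-\bar u)$. ∎

We can also restrict the states in (3) to a nonempty closed set. If that set contains all atoms of $\mu$, the same $y'$ satisfies the optimality condition of the restricted problem. The gradient at $x$ is then unchanged.

**Lemma C.3 (No shallow stationary points).** If $X$ is good and $\|\nabla F_X(x)\|\le\delta$, then $\|z_T\|\le3$ and $\langle z_T,X_T(u)\rangle\ge0.9$ for some $u$.

*Proof.* A block with $\|z_k\|>3$ would have gradient of norm greater than $1$. So $\pi$ is inactive, and $y=\bar\Phi+e$ with $\|e\|\le2\delta$. By Lemma C.2(3), torus and Euclidean distances agree near the atoms. Define
$$H_k(u)=\mathbb E_{(u',\lambda')\sim\mu}\big[a_k(\lambda')e^{-4^k\|u-u'\|^2}\big].$$
This quantity is nonincreasing in $k$. Since $X$ is good,
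$$H_k(u)+0.004\le r_k(u)\le H_k(u)+0.006 .$$

*(Changing the depth).* For an atom $(u,\lambda)$, call $k=\min\{\lfloor\lambda\rfloor+1,T\}$ its level, and let $\alpha=a_k(\lambda)$. Note that $\alpha=1$ only if $\lambda=T$. Minimality of $J(u,\cdot)$ on $[k-1,k]$ gives
$$\alpha=\min\{1,r_k(u)\}. \tag{4}$$
If $k\ge2$, compare with the best depth in $[k-2,k-1]$. This gives $(1-r_{k-1})_+^2\le r_k^2$, and hence
$$1-H_{k-1}(u)\le H_k(u)+0.012,\qquad H_{k-1}(u)\ge0.49. \tag{5}$$
If $k=1$, comparison with $(y_0,0)$ gives $\|u-y_0\|\le r_1(u)$, and hence $\|u-\bar u\|\le1.01$.

*(All atoms lie above one location).* Let $(u^*,\lambda^*)$ be a deepest atom, with level $k^*$ and amplitude $\alpha^*$. We claim that every atom of level $k$ satisfies
$$\|u-u^*\|\le5\cdot2^{-k}. \tag{6}$$
For $k^*=1$, this follows from $\|u-\bar u\|\le1.01$.

Let $k^*\ge2$ and $\beta=1-H_{k^*-1}(u^*)$. Every atom has $a_{k^*}\le\alpha^*a_{k^*-1}$, so $H_{k^*}(u^*)\le\alpha^*(1-\beta)$. Now (4) gives $\alpha^*\beta\le0.006$, and (5) gives $\beta\le\alpha^*+0.012$. Together they imply $\beta\le0.1$.

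For an atom of level $k\ge2$, we get $H_{k-1}(u)+H_{k-1}(u^*)\ge1.39$. So for some $u'$, both kernel values are at least $0.39>1/e$. This yields $\|u-u^*\|\le4\cdot2^{-k}$.

For atoms of level $1$, use $H_1(u^*)\ge0.9$. At most $0.11$ of the mass is farther than $1$ from $u^*$, and all of it is within $\|\bar u-u^*\|+1.01$ of $u^*$. Thus $\|\bar u-u^*\|\le1+0.11(\|\bar u-u^*\|+1.01)$. This gives $\|\bar u-u^*\|\le1.25$ and completes (6).

*(Changing the location).* Fix an atom $p$ of level $k$, and set
$$\tilde J(u)=\|u-\bar u\|^2-2\sum_\ell a_\ell(\lambda)H_\ell(u).$$
Move $u$ by a vector $w$ of norm $\delta2^{-k}$. Since $X$ is good, $\|X_\ell(u+w)-X_\ell(u)\|\le2^{\ell+1}\|w\|+2\tau$. So the changes of $J$ and $\tilde J$ differ by at most
$$4\delta\|w\|+4\delta\sum_{\ell\le k}\big(2^{\ell+1}\|w\|+2\tau\big)+4T\tau^2\le C\delta^2 .$$
The Hessian of $\tilde J$ has norm at most $C4^k$, and $J$ cannot decrease. Therefore $\|\nabla\tilde J(u)\|\le C\delta2^k$. Explicitly,
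$$\big\|\mathbb E_{p'}[\omega(p,p')(u-u')]\big\|\le C\delta2^k,\qquad\omega(p,p')=1+2\sum_\ell a_\ell(\lambda)a_\ell(\lambda')4^\ell e^{-4^\ell\|u-u'\|^2}. \tag{7}$$
Take the inner product of the vector in (7) with $u-u^*$, and average over $p\sim\mu$. By (6) and the symmetry of $\omega$,
$$\mathbb E\big[\omega(p,p')\|u-u'\|^2\big]\le C\delta. \tag{8}$$

*(The shallowest atom has full depth).* Let $p_0=(u_0,\lambda_0)$ be a shallowest atom, with level $k_0$ and amplitude $\alpha_0$. By (6), all atoms lie within $10\cdot2^{-k_0}$ of each other. Hence $\omega\ge c4^{k_0}$ for all pairs, using the term $\ell=k_0-1$, or the constant term if $k_0=1$. So (8) gives $4^{k_0}\mathbb E\|u'-\bar u\|^2\le C\delta$.

We also have $\omega(p_0,\cdot)\le C4^{k_0}$. Thus (7) at $p_0$ gives $2^{k_0}\|u_0-\bar u\|\le C\sqrt\delta$, and so $4^{k_0}\mathbb E\|u'-u_0\|^2\le C\delta$.

Every atom has $a_{k_0}\ge\alpha_0$, so $H_{k_0}(u_0)\ge\alpha_0-C\delta$. For small $\delta$, this implies $r_{k_0}(u_0)>\alpha_0$. By (4), $\alpha_0=1$, and therefore $\lambda_0=T$. Finally,
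$$\langle z_T,X_T(u_0)\rangle\ge H_T(u_0)-\tau^2-2\delta\ge0.9.\qquad∎$$

#### Step 3: The stochastic oracle

A *sample* $\xi$ consists of an independent copy $Z$ of $X$ and independent shifts $\eta_k\sim\mathcal N(0,\tau^24^{-k}I_D/D)$ for $k=0,\dots,T$. Let $W^\xi_k(u)$ be the projection of $(X_k+\tau Z_k)(u+\eta_k)$ onto the ball of radius $2$. Define
$$F_\xi(v,z)=F_{W^\xi}(v-\eta_0,z),\qquad\bar F=\mathbb E_\xi F_\xi .$$
With probability $1-p_\sigma$, a query is *erased* and returns $(0,z)$. Otherwise it returns $(0,z)+(\nabla F_\xi(x)-(0,z))/p_\sigma$. This oracle is unbiased for $\nabla\bar F$ and has variance at most $15T/p_\sigma$.

If $X$ is good, then $\mathbb E_\xi\sup\|W_k^\xi-X_k\|\le C\tau$. Two $L_0$-smooth functions at uniform distance $\zeta$ have gradients within $C\sqrt\zeta$ of each other. Lemma C.2(4) therefore gives
$$\|\nabla\bar F-\nabla F_X\|\le C\sqrt{T\tau}+L_0\tau\le\delta/2 .$$

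Now take
$$f(x)=\frac{L\ell^2}{L_0}\bar F(x/\ell),\qquad\ell=\frac{2L_0\sqrt\varepsilon}{\delta L},\qquad p_\sigma=\frac{60T\varepsilon}{\delta^2\sigma^2}.$$
Assumptions 1.1 and 1.2 hold for every $X$, provided that $T\le c\min\{Q,\sigma^2/\varepsilon\}$. If $X$ is good, Lemma C.3 applies to $x/\ell$ for every $\varepsilon$-stationary $x$. From now on we use the rescaled variable. We also fix the erasure pattern and ignore erased queries, which carry no information.

Say that $x$ is *heavy at $(k,u)$* if $\langle\pi_0z_k,X_k(u)\rangle>1/20$, and *light* there otherwise. Call a sample *regular* if $\sup\|Z_k\|\le2$ and $\|\eta_k\|\le2^{-k}$ for all $k$. A sample is regular with probability at least $1-2e^{-D}$.

**Lemma C.4 (Locality).** Let $X$ be good and $\xi$ regular. Let $(u,\lambda)$ be an atom for $F_\xi$ at $x$, with $k=\lceil\lambda\rceil\ge2$. Then $x$ is heavy at $(k-1,u+\eta_{k-1})$ or at $(k,u+\eta_k)$.

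*Proof.* The projection is inactive, and $\langle W^\xi_i(u),W^\xi_i(u')\rangle\ge-0.01$ for all $i,u,u'$. If $x$ is light at both places, then $r_{k-1}(u)$ and $r_k(u)$ are at most $0.1+16\tau+0.015\le0.2$. Hence $J(u,\lambda)-J(u,k-2)\ge1-0.4-0.04>0$, which contradicts minimality. ∎

#### Step 4: No canonical location

**Lemma C.5.** Let $j\ge0$, $k=j+K\le T$ and $1\le N\le d$. A procedure receives $X_{\le j}$, independent randomness $\mathcal R$, and $N$ entire sample functions $F_{\xi_1},\dots,F_{\xi_N}$. It outputs a point $x$. For any location $u^\circ=u^\circ(X,\mathcal R)$,
$$\mathbb P\big(x\text{ is heavy at some }(k,u)\text{ with }\|u-u^\circ\|_\infty\le d^52^{-k}\big)\le C\,2^{-\tau^2D/(12N)} .$$
Distances are measured on $\mathbb T$.

*Proof.* *(Extracting a location).* Let $\bar Z$ be the average of the $N$ noise fields, and let $Y=X+\tau\bar Z$. Define
$$\mathcal H=\{u:\langle\pi_0z_k,Y_k(u)\rangle\ge1/30\}.$$
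Let $\hat u$ be a uniform element of a maximal $5\cdot2^{-k}$-separated subset of $\mathcal H$. If $\mathcal H$ is empty, let $\hat u$ be uniform on $\mathbb T$. We choose the subset by a fixed rule, relative to a uniformly random origin. Translating $\mathcal H$ then translates the law of $\hat u$.

Except with probability $2e^{-D}$, $X$ is good and $\sup\|\bar Z_k\|\le2$. In that case $\mathcal H$ contains every heavy location, and $\langle\pi_0z_k,X_k(u)\rangle\ge1/40$ on $\mathcal H$. Summing over $q$ separated points gives
$$q/40\le4\sqrt{2q+q^2(e^{-25}+\tau^2)},$$
so $q\le C$.

Partition $\mathbb T$ by a uniformly shifted grid whose side $\ell_1\in[d^7,2d^7)\cdot2^{-k}$ is a power of two. Two points within $2d^52^{-k}$ in the maximum norm share a cell with probability at least $1/2$. It therefore suffices to bound the probability that $\hat u$ and $u^\circ$ share a cell. Condition on $X_{\le j}$, $\mathcal R$ and the grid.

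*(Every cell is unlikely).* Fix $\theta\in\{0,\ell_1\}^D$. At all levels above $j$, translate $X$ and all $N$ noise fields by $\theta$. In each sample, also subtract $\theta$ from $\eta_0,\dots,\eta_j$. By Lemma C.2(4), every $F_{\xi_i}$ is unchanged. Thus $x$ is unchanged, while $\mathcal H$ moves by $\theta$.

The translation preserves the law of the fields. The change of the shifts has a likelihood ratio whose second moment is
$$\exp\Big(N\sum_{i\le j}\frac{4^iD\|\theta\|^2}{\tau^2}\Big)\le\exp\big(8d^{18}4^{-K}\big)\le2 .$$
By Cauchy–Schwarz, $\mathbb P(\hat u\in I)^2\le2\,\mathbb P(\hat u\in I+\theta)$ for every cell $I$. The $2^D$ translates of $I$ are disjoint. Summing over them gives
$$\mathbb P(\hat u\in I)\le2^{(1-D)/2}. \tag{9}$$

*(Hypercontractivity).* Let $\mathcal B$ and $\mathcal B'$ be the normalized white noises underlying $X_{>j}$ and $Y_{>j}$. Their correlation is $\rho=(1+\tau^2/N)^{-1/2}$. The differences between the individual sample noises and their average are independent of $(\mathcal B,\mathcal B')$. So $\hat u$ is a function of $\mathcal B'$ and independent randomness.

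Put $\chi_I=\mathbb P(\hat u\in I\mid\mathcal B')$. Gaussian hypercontractivity (Nelson, 1973) states that $\|\mathbb E[\chi_I\mid\mathcal B]\|_2\le\|\chi_I\|_{1+\rho^2}$. Since $0\le\chi_I\le1$ and $u^\circ$ is determined by $\mathcal B$,
$$\mathbb P(\text{same cell})^2\le\sum_I\big\|\mathbb E[\chi_I\mid\mathcal B]\big\|_2^2\le\sum_I(\mathbb E\chi_I)^{\frac2{1+\rho^2}}\le\max_I(\mathbb E\chi_I)^{\frac{1-\rho^2}{1+\rho^2}} .$$
The last exponent is at least $\tau^2/(3N)$. Now apply (9). ∎

#### Step 5: Proof of Theorem 3.1

For small $c_3$, condition (2) forces $d$ to be large. Take $T=K$ and $j=0$. With probability at least $0.95$, the workers of $U$ have at most $N=1+\lfloor20p_\sigma N_U(t)\rfloor$ unerased samples.

At most $2^{b(U)t}$ transcripts can cross the cut. Fix one, and run each side with its incoming bits taken from this transcript. The output $x'$ of $i'$ then depends only on $X$ and on randomness independent of the samples of $U$. Let $u^\circ$ maximize $\langle z_T',X_T(\cdot)\rangle$.

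Suppose that $X$ is good and the two outputs are stationary and close. Their rescaled distance is at most $\delta$. By Lemma C.3, the output of $i$ is heavy at $(T,u^\circ)$. Lemma C.5 and a union bound over transcripts bound the success probability by
$$0.05+e^{-D}+C\,2^{\,b(U)t-\tau^2D/(12N)} .$$
Here $\tau^2D\ge cd/\log^8d$ and $N\le C\log d\cdot(1+N_U(t)/B)$. Under (2), the bound is at most $0.1$. Averaging over $X$ gives a fixed instance. ∎

#### Step 6: Replacing the deep levels of one lane

Let $k=j+K<T$, and call the levels above $k$ *deep*. Consider two parties with common randomness and independent samples.

- Party $\mathsf A$ knows $X_{\le j}$, makes at most $N\le d$ queries, and sends $M$ bits to party $\mathsf B$.
- Party $\mathsf B$ knows $X_{\le k}$ and makes at most $d^2$ queries. It *wins* if its last query is heavy somewhere at level $T$ of its own field.

In the *real* experiment, both oracles use the same $X$. In the *split* experiment, they use fields $X^{\mathsf A}$ and $X^{\mathsf B}$ that agree up to level $k$ and have independent deep levels.

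**Lemma C.6.** If $M+10\log d\le\tau^2D/(12N)$, then $\mathbb P_{\rm real}(\text{win})\le\mathbb P_{\rm split}(\text{win})+d^{-4}$.

*Proof.* We discard the events that some field is not good or some sample is not regular. Their total probability is $O(d^2e^{-D})$.

*(Local runs).* Divide $\mathbb T$ into closed cubes whose side is a power of two in $[2d,4d)\cdot2^{-k}$. For a union $\Omega$ of cubes, let $\Omega^+$ be obtained by adding all cubes that touch it.

A party's *local run* starts with $\Omega_0=\emptyset$. At its $i$-th query $x$, let $\Sigma_i$ be the union of the cubes containing a location $u$ such that $x$ is heavy at $(k,u)$. Put $\Omega_i=(\Omega_{i-1}\cup\Sigma_i)^{++}$. Answer the query using (3) restricted to the states with $\lambda\le k$ or $u\in\Omega_i$. For a regular sample, this answer needs the deep white noise only on $\Omega_i^+$, which we call the *read set*. An irregular sample is answered by zero.

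Given the past, the deep noise outside $\Omega_{i-1}^+$ is fresh. By Lemma C.1(ii), the following holds except with probability $Te^{-cd_1}$:

> (∗) The query is light at every deep pair $(k',u)$ whose window avoids $\Omega_{i-1}^+$.

Take $u\notin\Omega_i$. Its shifted deep windows avoid $\Omega_{i-1}^+$, and $u+\eta_k\notin\Sigma_i$. By (∗) and Lemma C.4, no atom at $u$ has depth greater than $k$. So under (∗), the local answer equals the true answer.

*(Coupling).* Run the split experiment with local runs. By (∗), they equal the true split runs, except with probability $O(d^3e^{-cd_1})$. Let $E_{\mathsf A}$ and $E_{\mathsf B}$ be the final read sets.

Define $X$ by taking the deep noise of $X^{\mathsf A}$ on $E_{\mathsf A}$ and that of $X^{\mathsf B}$ elsewhere. Party $\mathsf A$ reveals independent cubes adaptively, and we fill the unrevealed cubes with independent copies. Hence $X$ has the correct law and is independent of the samples and the common randomness. The local run of $\mathsf A$ is the same on $X$ as on $X^{\mathsf A}$. By (∗), it also equals the true run on $X$, with the same error probability.

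*(The read sets are disjoint).* Suppose that $E_{\mathsf A}$ and $E_{\mathsf B}$ share a cube. Then a query of $\mathsf A$ and a query of $\mathsf B$ are heavy at level $k$, at locations within $d^42^{-k}$ of each other in the maximum norm.

Fix one of the $2^M$ messages. The true split run of $\mathsf B$ on this message does not depend on the samples of $\mathsf A$. As in Lemma C.5, the heavy locations of each of its queries are covered by $C$ balls of radius $5\cdot2^{-k}$. Apply Lemma C.5 to each query of the true split run of $\mathsf A$, with each center as $u^\circ$. Summing over messages, queries and centers gives probability at most
$$C\,2^Md^3\,2^{-\tau^2D/(12N)}\le Cd^{-7}.$$

*(The message does not reveal the deep field).* Again fix a message, and consider the local run of $\mathsf B$ on $X^{\mathsf B}$. Condition on $X_{\le k}$, the samples and the common randomness. This run is then independent of $\mathsf A$. Given its past, the deep noise of $X$ outside its read set is still white noise. So (∗) holds *with respect to $X$* for all messages and queries, except with probability $2^Md^3e^{-cd_1}\le d^{-7}$.

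Outside all these events, $X$ and $X^{\mathsf B}$ have the same noise on $E_{\mathsf B}$. The local run of $\mathsf B$ is therefore also its local run on $X$, and by (∗) its true run on $X$.

Suppose that its last query, the $i$-th, is heavy at $(T,u)$ for $X$. By (∗), the window of $(T,u)$ meets $\Omega_{i-1}^+$, so it lies inside $\Omega_i^+=E_{\mathsf B}$. Thus $X_T(u)=X_T^{\mathsf B}(u)$, and $\mathsf B$ also wins the split experiment. ∎

#### Step 7: Proof of Theorem 1.6

**(Parameters).** Take $T=\lfloor cQ\rfloor$ and $q=\min\{B,\sqrt m\}/Q^6\ge1$. Since $d\ge m\ge Q^{12}$, we have $T\le d^{1/12}$. By time $t$, each worker makes at most $q$ queries, and each thin link carries at most $M=qd/m$ bits.

Since $p_\sigma\le CQ/B$, the expected number of unerased samples is at most $1$ per worker and at most $CQ^{3/2}q$ per lane. By binomial tail bounds, the following hold except with probability $O(d^{-2})$:

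- every worker has at most $\nu=\lceil3\log d\rceil$ unerased samples;
- every lane has at most $N=\lceil Q^2q\rceil$ unerased samples.

Fix such an erasure pattern. We have $d/m\ge Q\ge10\log d$ and $q^2\le m/Q^{12}$. For large $c_1$, it follows that
$$M+10\log d\le\frac{2qd}m\le\frac{2d}{qQ^{12}}\le\frac{\tau^2D}{12N}.$$

**(Replacing lanes).** Fix a target vertex, and treat its output as a last query. Consider the segments that end before or at the target, in order. Apply Lemma C.6 to their lanes one at a time, using $j=(i-1)K$ in segment $i$.

The current lane plays $\mathsf A$. After the earlier replacements, its input depends only on $X_{\le j}$ and independent randomness. The rest of the network plays $\mathsf B$. It simulates the replaced lanes from $X_{\le j+K}$ and independent randomness, and uses its oracle for the other lanes. The network is acyclic, so $\mathsf A$ needs no further input from $\mathsf B$.

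Each application costs $d^{-4}$, and there are at most $d$ of them. Afterwards, everything that reaches the target from these segments depends only on $X_{\le PK}$ and independent randomness.

**(The target's own lane).** If the target lies in a lane, place the $i$-th unerased query of each worker in layer $l$ in round $(l-1)\nu+i$. Place the target's output in round $s\nu+1$. Every query depends only on the lane's input, on independent randomness, and on answers from earlier rounds.

Answer round $r$ using only the states with $\lambda\le PK+r$. By induction, the queries of round $r$ are independent of the levels $PK+r,\dots,T$. By Lemma C.1(ii), they are light everywhere at those levels, except with total probability $d^3e^{-cd_1}$. When $X$ is good and the samples are regular, Lemma C.4 shows that the restricted answers are the true ones.

For large $c_1$,
$$PK+s\nu+1\le C\sqrt Q\log d<T .$$
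Hence the output is light everywhere at level $T$.

**(Conclusion).** In the real network, each vertex outputs a point that is heavy at level $T$ with probability $O(d^{-3})$. There are at most $d$ vertices. By Lemma C.3, the probability that some output is $\varepsilon$-stationary is $O(d^{-2})\le0.1$. Averaging over $X$ gives a fixed function and oracle. ∎
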